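# A Two-Sided Refinement of the Chernoff Bound for the Sum of Nonidentical Multinomial Trials

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a sum of independent, nonidentical multinomial trials in $d$ dimensions, and more generally any finitely supported random vector in $\mathbb Z_{\ge0}^d$ whose generating polynomial is real stable. We show that each nonzero point probability equals its Chernoff bound times $\det(I+2\pi\Sigma)^{-1/2}$, within a factor $C^d$. Here $C$ is an absolute constant, and $\Sigma$ is the covariance matrix of the exponential tilt whose mean is the point in question. When $\Sigma$ is invertible, the logarithm of the error factor is also $O(\operatorname{tr}\Sigma^{-1})$. In general this order cannot be improved.

*Key words:* Chernoff bound, Poisson multinomial distribution, real stable polynomial, saddlepoint approximation

## 1 Multivariate Chernoff Bound

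Consider $n$ independent trials with outcomes $0,1,\dots,d$, where trial $i$ gives outcome $j$ with probability $p_{ij}$. Let $X_j$ count outcome $j$, and let $X=(X_1,\dots,X_d)$. The generating polynomial
$$f(x)=\mathbf E\,x_1^{X_1}\cdots x_d^{X_d}=\prod_{i=1}^n(p_{i0}+p_{i1}x_1+\dots+p_{id}x_d)$$
is *stable*: it does not vanish when every $x_j$ has positive imaginary part. We call any finitely supported $X$ in $\mathbb Z_{\ge0}^d$ with this property *real stable*. Other examples are the numbers of points that a strongly Rayleigh measure, such as a random spanning tree, places in $d$ disjoint sets (Borcea, Brändén and Liggett, 2009).

Let $\psi(\theta)=\log\mathbf E e^{\theta\cdot X}$. For an integer point $m$, the Chernoff bound is
$$P\{X=m\}\le \mathrm{Ch}(m)\triangleq\inf_{\theta\in\mathbb R^d}e^{\psi(\theta)-\theta\cdot m}.\tag{1}$$
For $d=1$, Xia (2008) sharpened the usual estimates of the right-hand side by bringing in $\sum_ip_{i1}^2$. However, even the exact value of $\mathrm{Ch}(m)$ misses a factor that depends on the variation among the trials. Our aim is to identify this factor in every dimension.

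The *tilt* by $\theta$ reweights the law of $X$ by $e^{\theta\cdot X-\psi(\theta)}$. Suppose $P\{X=m\}>0$, and let $X^*$ be the tilt with mean $m$. (If $m$ is on the relative boundary of the convex hull of the support, we first condition $X$ on the smallest face containing $m$. This is a limit of tilts.) Then
$$P\{X=m\}=\mathrm{Ch}(m)\,P\{X^*=m\}.\tag{2}$$
For a positive semidefinite matrix $\Sigma$, define
$$s_j^2=\min\{v^T\Sigma v: v_j=1\},\qquad \varepsilon(\Sigma)=\sum_{j=1}^d\frac1{1+s_j^2}.$$
Always $\varepsilon(\Sigma)\le d$. If $\Sigma$ is invertible, then $s_j^{-2}=(\Sigma^{-1})_{jj}$, so $\varepsilon(\Sigma)\le\operatorname{tr}\Sigma^{-1}$. Throughout, $C$ and the constants implied by $O(\cdot)$ are absolute, and $C$ may change from line to line.

**Theorem 1.1** *Let $X$ be real stable, let $P\{X=m\}>0$, and let $\Sigma$ be the covariance matrix of $X^*$. Then*
$$P\{X=m\}=\frac{\mathrm{Ch}(m)}{\sqrt{\det(I+2\pi\Sigma)}}\;e^{O(\varepsilon(\Sigma))}.\tag{3}$$
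*In particular, if $\Sigma$ is invertible,*
$$P\{X=m\}=\frac{\mathrm{Ch}(m)}{\sqrt{\det(2\pi\Sigma)}}\;e^{O(\operatorname{tr}\Sigma^{-1})}.\tag{4}$$

For multinomial trials with tilted probability vectors $q_i\in\mathbb R^d$, we have $\Sigma=\operatorname{diag}(m)-\sum_iq_iq_i^T$. The variation therefore enters through a matrix form of Xia's sum of squares.

The closest earlier work is that of Gurvits (2008, 2009), who calls $\mathrm{Ch}(m)$ the capacity. For real stable $X$ he proved
$$P\{X=m\}\ge\mathrm{Ch}(m)\prod_j\frac{m_j^{m_j}e^{-m_j}}{m_j!}.$$
Brändén, Leake and Pak (2023) give extensions. The correction factors in these bounds depend only on $m$ and the degrees of $f$, and they can miss the truth by an unbounded factor even for fixed $d$. For $m=(1,\dots,1)$ they remain sharper than (3), whose constant we do not compute.

The main term of (4) is the saddlepoint approximation of Daniels (1954). In growing dimension it has been justified under regularity conditions by Barvinok and Hartigan (2010) for lattice point counts and by Tang and Reid (2021) for densities. For real stable vectors in fixed dimension, central limit theorems are due to Ghosh, Liggett and Pemantle (2017) and Michelen and Sahasrabudhe (2019). Theorem 1.1 assumes only stability.

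We will use the following closure properties. A stable polynomial with nonnegative coefficients remains stable, or becomes zero, under positive rescaling of variables, taking the coefficient of $x_d^k$, coefficientwise limits of bounded degree, and homogenization (Borcea, Brändén and Liggett, 2009, Section 3 and Theorem 4.5). In particular, $X^*$ is real stable.

## 2 Covariance Estimates Using the Helton–Vinnikov Theorem

Let $X$ be real stable with covariance matrix $\Sigma$. Take $n\ge\max(1,\deg f)$ and adjoin the coordinate $X_0=n-\sum_{j\ge1}X_j$. The resulting generating polynomial $\tilde f$ is stable and homogeneous of degree $n$. Vectors in $\mathbb R^d$ are extended by $v_0=0$, and products of vectors are taken coordinatewise.

For $j\ne k$, let $c_{jk}=-\operatorname{Cov}(X_j,X_k)$. Since $\sum_{j=0}^dX_j$ is constant,
$$V(v)\triangleq\operatorname{Var}(v\cdot X)=\sum_{j<k}c_{jk}(v_j-v_k)^2=\frac12\sum_{j=0}^dL_j(v),\qquad L_j(v)\triangleq\sum_{k\ne j}c_{jk}(v_k-v_j)^2.$$
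Let $\kappa(u,v,w)$ be the joint third cumulant of $u\cdot X$, $v\cdot X$ and $w\cdot X$. Let $D_u$ denote differentiation with respect to the tilt in the direction $u$, so that $D_uV(v)=\kappa(u,v,v)$. Neither $V$, $L_j$ nor $\kappa$ changes when a constant vector is added to an argument.

We need the following theorem, stated here for three-dimensional restrictions of $\tilde f$.

**Theorem 2.1** *(Helton and Vinnikov, 2007; Lewis, Parrilo and Ramana, 2005) For all $a,b\in\mathbb R^{d+1}$, there are real symmetric $n\times n$ matrices $A$ and $B$ such that*
$$\tilde f(r\mathbf 1+sa+tb)=\det(rI+sA+tB).$$

The eigenvalues of $A$ lie between $\min_ja_j$ and $\max_ja_j$, because $\tilde f$ does not vanish at a vector whose entries all have the same strict sign. The same holds for $B$ and $b$. Taking second logarithmic derivatives at $(r,s,t)=(1,0,0)$ gives
$$\operatorname{tr}A^2=a^2\cdot\mathbf EX-V(a),\qquad \operatorname{tr}AB=(ab)\cdot\mathbf EX-\operatorname{Cov}(a\cdot X,b\cdot X).\tag{5}$$
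The choice $a=e_j$, $b=e_k$ recovers the known fact that $c_{jk}\ge0$.

**Lemma 2.2** *For all $j$, $v$ and $w$,*
$$|\kappa(e_j,v,w)|\le\sqrt{L_j(v)L_j(w)}.\tag{6}$$
*Consequently, for every $u$ and every symmetric array $(a_{jk})$,*
$$|D_uV(v)|\le2\|u\|_\infty V(v),\qquad \Big|\sum_{j<k}a_{jk}D_uc_{jk}\Big|\le\Big(V(u)\sum_{j<k}c_{jk}a_{jk}^2\Big)^{1/2}.\tag{7}$$

**Proof:** We may assume $v_j=0$. Put $S=X_j$ and apply Theorem 2.1 with $a=v$ and $b=e_j$. Choose a basis in which $B=\operatorname{diag}(p_1,\dots,p_n)$, where $0\le p_i\le1$. By rotating within each eigenspace of $B$, we can arrange that $A_{ii}=A_{ll}$ whenever $p_i=p_l$. Write $z=y-1$ and $\ell_i=1+p_iz$. Then
$$\tilde f(\mathbf 1+sv+ze_j)=\det(\operatorname{diag}(\ell_i)+sA),\qquad F(y)\triangleq\mathbf Ey^S=\prod_i\ell_i .$$
Differentiating at $s=0$ gives $\mathbf E[(v\cdot X)y^S]=F\sum_iA_{ii}/\ell_i$.

The functions $1/(1+pz)$ are linearly independent for distinct $p$. Hence $A_{ii}=\pi_i(v)$ for a linear functional $\pi_i$ that does not depend on the chosen representation. It is nonnegative on nonnegative vectors, and $\pi_i(\mathbf 1-e_j)=1-p_i$. Put $\beta_i=\pi_i(v^2)\ge0$. The Cauchy–Schwarz inequality and differentiation at $y=1$ give
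$$A_{ii}^2\le(1-p_i)\beta_i,\qquad \sum_ip_iA_{ii}=\sum_{k\ne j}c_{jk}v_k,\qquad \sum_ip_i\beta_i=L_j(v).\tag{8}$$
A second differentiation in $s$ gives, for every real $\mu$,
$$\mathbf E[(v\cdot X-\mu)^2y^S]=F\Big\{\sum_i\frac{\beta_i}{\ell_i}-\sum_{i,l}\frac{A_{il}^2}{\ell_i\ell_l}+\Big(\sum_i\frac{A_{ii}}{\ell_i}-\mu\Big)^2\Big\}.\tag{9}$$
For $y>0$, the first two terms in the braces make up the variance of $v\cdot X$ under the tilt by $e_j\log y$. Their derivative at $y=1$ is
$$\kappa(e_j,v,v)=-L_j(v)+2\sum_{i,l}p_iA_{il}^2\ \ge\ -L_j(v).$$

The vector $n\mathbf 1-X$ also has a homogeneous stable generating polynomial. It has the same covariances as $X$ and the opposite third cumulants. Therefore $|\kappa(e_j,v,v)|\le L_j(v)$, which gives (6) by polarization. It also gives
$$\sum_{i,l}p_iA_{il}^2\le L_j(v).\tag{10}$$

The first bound in (7) follows by summing over $j$. For the second, let $a_j$ be row $j$ of the array, with $a_{jj}=0$. The sum in question equals $-\frac12\sum_j\kappa(e_j,a_j,u)$. Now apply (6) and the Cauchy–Schwarz inequality. ■

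The next lemma compares conditioning with linear regression. For independent Bernoulli variables conditioned on their sum, estimates of this kind go back to Hájek (1964).

**Lemma 2.3** *Suppose $S=X_j$ has integer mean $m_j$ and variance $\sigma^2>0$. Put $\rho_k=c_{jk}/\sigma^2$, so that $\sum_{k\ne j}\rho_k=1$. Then*
$$P\{S=m_j\}\ge(2\pi(\sigma^2+C))^{-1/2},\tag{11}$$
*and for every $v$,*
$$\operatorname{Var}(v\cdot X\mid S=m_j)\le V(v)-\frac{\operatorname{Cov}(v\cdot X,S)^2}{\sigma^2}+C\sum_{k\ne j}\rho_kv_k^2.\tag{12}$$

**Proof:** We keep the notation of the previous proof. The variable $S$ is distributed as a sum of independent Bernoulli variables, so its integer mean is a mode (Darroch, 1964). Together with Chebyshev's inequality, this proves (11) for bounded $\sigma$.

For large $\sigma$, let $\chi(\phi)=\mathbf Ee^{\mathrm i\phi(S-m_j)}$. When $y=e^{\mathrm i\phi}$ we have
$$|\ell_i|\le e^{-p_i(1-p_i)(1-\cos\phi)},\tag{13}$$
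so $|\chi|\le e^{-\sigma^2(1-\cos\phi)}$. For $|\phi|\le1$, Taylor expansion of each factor gives $\log|\chi|=-\sigma^2\phi^2/2+O(\sigma^2\phi^4)$ and $\arg\chi=O(\sigma^2|\phi|^3)$. On that interval, therefore,
$$\operatorname{Re}\chi\ge e^{-\sigma^2\phi^2/2}-C(\sigma^2\phi^4+\sigma^4\phi^6)e^{-\sigma^2(1-\cos\phi)}.$$
Fourier inversion yields $P\{S=m_j\}\ge(2\pi\sigma^2)^{-1/2}(1-C\sigma^{-2})$, which completes (11).

For (12), add multiples of $\mathbf 1$ and $e_j$ to $v$ so that $v_j=0$ and $\sum_k\rho_kv_k=0$. This changes neither the left-hand side nor the difference of the first two terms on the right, and it does not increase the last term. Now $\operatorname{Cov}(v\cdot X,S)=0$. Write $L=L_j(v)=\sigma^2\sum_k\rho_kv_k^2$ and $\alpha_i=p_iA_{ii}$. By (8) and (10),
$$\sum_i\alpha_i=0,\qquad\sum_i\alpha_i^2\le L,\qquad\sum_i|\alpha_i|\le\sigma\sqrt L.$$

Take $\mu=\mathbf E(v\cdot X)$ in (9) and subtract $F\,V(v)$. Using $\ell_i^{-1}-1=-p_iz/\ell_i$ and $\sum_i\alpha_i=0$, we obtain $\mathbf E[((v\cdot X-\mu)^2-V(v))y^S]=FH$, where
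$$
\begin{aligned}
H={}&z\sum_i\frac{p_i(2A_{ii}^2-\beta_i)}{\ell_i}+z\sum_{i\ne l}A_{il}^2\Big(\frac{p_i}{\ell_i}+\frac{p_l}{\ell_i\ell_l}\Big)\\
&+z^2\sum_i\alpha_i^2\Big(1-\frac2{\ell_i}\Big)+z^4\sum_{i\ne l}\frac{\alpha_i\alpha_lp_ip_l}{\ell_i\ell_l}.
\end{aligned}
$$
Let $F_J=\prod_{i\notin J}\ell_i$. Then $FH$ is a linear combination of polynomials $z^kF_J$ with $|J|\le2$. The absolute values of the weights add up to at most $CL$ for $k=1,2$, and to at most $\sigma^2L$ for $k=4$.

By (13) and Fourier inversion, every coefficient of $z^kF_J$, as a polynomial in $y$, is $O((1+\sigma)^{-k-1})$. For $k=1$ we need a better bound at $y^{m_j}$. Since $m_j$ is a mode, the coefficient $P\{S=m_j-1\}-P\{S=m_j\}$ of $zF$ has absolute value at most
$$2P\{S=m_j\}-P\{S=m_j-1\}-P\{S=m_j+1\}.$$
Up to sign, this is a coefficient of $z^2F$, so it is $O((1+\sigma)^{-3})$. The same bound holds for $zF_J$, because $F_{\{i\}}=F-p_izF_{\{i\}}$ and $F_{\{i,l\}}=F_{\{i\}}-p_lzF_{\{i,l\}}$.

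The coefficient of $y^{m_j}$ in $FH$ is therefore $O(L(1+\sigma)^{-3})$. Dividing by $P\{S=m_j\}$ and using (11) proves (12). ■

We end this section with two identities and an inequality, valid for any weights $c_{jk}\ge0$ when $\Sigma$ is the matrix of $V$ on $\mathbb R^d$. Let $G$ be a positive definite $d\times d$ matrix, extended by a zero row and column at index $0$, and let $G_j$ be its $j$th column. Put
$$R_{jk}=G_{jj}+G_{kk}-2G_{jk}.$$
If $G=\sum_iw_iw_i^T$, then $\sum_iL_j(w_i)=\sum_kc_{jk}R_{jk}$. Also, $R_{jk}^2\le2(G_{jj}-G_{jk})^2+2(G_{kk}-G_{jk})^2$ and $L_j\le V$. Hence
$$T\triangleq\sum_{j<k}c_{jk}R_{jk}=\operatorname{tr}G\Sigma,\qquad Q\triangleq\sum_{j<k}c_{jk}R_{jk}^2\le2\sum_jL_j(G_j)\le2\operatorname{tr}G\Sigma G.\tag{14}$$

## 3 Upper Bound Using the Star-Mesh Transformation

For weights $c_{jk}\ge0$ with associated matrix $\Sigma$, put $\phi_0=0$ and define
$$Z(\Sigma)=\int_{[-\pi,\pi]^d}\exp\Big(-\sum_{j<k}c_{jk}(1-\cos(\phi_j-\phi_k))\Big)\frac{d\phi}{(2\pi)^d}.$$
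For $d=1$, the next lemma is the estimate used by Baillon, Cominetti and Vaisman (2016).

**Lemma 3.1** *If $X$ is real stable with covariance matrix $\Sigma$, then $P\{X=x\}\le Z(\Sigma)$ for all $x$.*

**Proof:** Apply Theorem 2.1 with $a_j=\cos\phi_j$ and $b_j=\sin\phi_j$. Then $\mathbf Ee^{\mathrm i\phi\cdot X}=\det M$, where $M=A+\mathrm iB$. Applying $t\le e^{t-1}$ to the eigenvalues of $M^*M$, and then using (5), we get
$$|\det M|^2\le\exp(\operatorname{tr}A^2+\operatorname{tr}B^2-n)=\exp(-V(a)-V(b)).$$
Since $V(a)+V(b)=2\sum_{j<k}c_{jk}(1-\cos(\phi_j-\phi_k))$, Fourier inversion finishes the proof. ■

We estimate $Z$ by eliminating one variable at a time. The idea of averaging over the choice of that variable is borrowed from Kyng and Sachdeva (2016).

**Lemma 3.2** *There is an absolute constant $C_1$ such that, whenever $\Sigma$ is invertible,*
$$\log Z(\Sigma)\le-\tfrac12\log\det(2\pi\Sigma)+C_1\operatorname{tr}\Sigma^{-1}.\tag{15}$$

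**Proof:** Let $I_0$ be the modified Bessel function, and let $\eta=I_0'/I_0$. The standard asymptotic expansions give a constant $C_0\ge1$ such that, for all $x>0$,
$$e^{-x}I_0(x)\le(2\pi x)^{-1/2}e^{C_0/x},\qquad 0\le1-\eta(x)\le C_0/x.$$
Also, $I_0(\sqrt t)$ is an infinite product of factors $1+t/\zeta$ with $\zeta>0$, so its logarithm is concave for $t\ge0$. Set $K=8C_0$ and $C_1=4K^2$. We use induction on $d$, the case $d=0$ being trivial. Let $G=\Sigma^{-1}$.

Suppose first that some $G_{jj}>1/K$, and add $K$ to $c_{0j}$. This lowers $\log Z$ by at most $2K$. It raises $\det\Sigma$, raises no diagonal entry of $G$, and replaces $G_{jj}$ by $G_{jj}/(1+KG_{jj})<1/K$. The right-hand side of (15) therefore drops by at least $C_1/(2K)=2K$, so it suffices to prove (15) for the new weights. After at most $d$ such steps, we may assume $G_{jj}\le1/K$ for all $j$.

Fix $j\ge1$ and let $x=\Sigma_{jj}\ge1/G_{jj}\ge K$. The factors involving $\phi_j$ integrate to $e^{-x}I_0(h)$, where
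$$h^2=\Big|\sum_{k\ne j}c_{jk}e^{\mathrm i\phi_k}\Big|^2=x^2-2\sum_{\substack{k<l\\k,l\ne j}}c_{jk}c_{jl}(1-\cos(\phi_k-\phi_l)).$$
Bounding $\log I_0(\sqrt t)$ by its tangent at $t=x^2$, we obtain
$$Z(\Sigma)\le e^{-x}I_0(x)\,Z(\Sigma'),$$
where $\Sigma'$ has the weights $c_{kl}+\eta(x)c_{jk}c_{jl}/x$.

Let $M_j(v)=\min_{v_j}L_j(v)$. This is the quadratic form with weights $c_{jk}c_{jl}/x$. Let $G^{(j)}$ be $G$ with row and column $j$ deleted. Its inverse is the Schur complement of $\Sigma$, which has the weights $c_{kl}+c_{jk}c_{jl}/x$. Thus
$$\Sigma'=(G^{(j)})^{-1}-E_j,\qquad 0\preceq E_j\triangleq(1-\eta(x))M_j\preceq\frac{C_0}xM_j\preceq\frac18(G^{(j)})^{-1}.$$
It follows that
$$
\begin{aligned}
\log\det\Sigma'&\ge\log\det\Sigma-\log x-2\operatorname{tr}G^{(j)}E_j,\\
\operatorname{tr}\Sigma'^{-1}&\le\operatorname{tr}G-G_{jj}+2\operatorname{tr}G^{(j)}E_jG^{(j)}.
\end{aligned}
$$
By the induction hypothesis, the left-hand side of (15) exceeds the right-hand side by at most
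$$\delta_j=(C_0-C_1)G_{jj}+\operatorname{tr}G^{(j)}E_j+2C_1\operatorname{tr}G^{(j)}E_jG^{(j)}.$$

It remains to find $j$ with $\delta_j\le0$. The Cauchy–Schwarz inequality gives $R_{jk}\Sigma_{jj}\ge1$ for $k\ne j$. Using $M_j\le L_j$ and (14), we get
$$\sum_j\operatorname{tr}G^{(j)}E_j\le C_0\sum_j\sum_{k\ne j}c_{jk}R_{jk}^2\le4C_0\operatorname{tr}G,$$
$$\sum_j\operatorname{tr}G^{(j)}E_jG^{(j)}\le\frac18\sum_{j,l}L_j(G_l)\le\frac14\operatorname{tr}G.$$
Hence $\sum_j\delta_j\le(5C_0-C_1/2)\operatorname{tr}G\le0$, and some $\delta_j\le0$. ■

**Theorem 3.3** *If $X$ is real stable with covariance matrix $\Sigma$, then*
$$\max_xP\{X=x\}\le\det(I+2\pi\Sigma)^{-1/2}\,e^{C\varepsilon(\Sigma)}.$$

**Proof:** Add $1$ to $c_{0j}$ for each $j$ with $s_j^2\le1$, and call the new matrix $\Sigma^+$. There are at most $2\varepsilon(\Sigma)$ such indices, so $Z(\Sigma)\le e^{4\varepsilon(\Sigma)}Z(\Sigma^+)$. For every $j$, we have $v^T\Sigma^+v\ge(1+s_j^2)/2$ whenever $v_j=1$. Hence $\Sigma^+$ is invertible and $\operatorname{tr}(\Sigma^+)^{-1}\le2\varepsilon(\Sigma)$. Finally,
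$$\log\det(I+2\pi\Sigma)\le\log\det(2\pi\Sigma^+)+\operatorname{tr}(\Sigma^+)^{-1}.$$
Now apply Lemma 3.1 to $X$ and Lemma 3.2 to $\Sigma^+$. ■

## 4 Lower Bound Using Successive Conditioning

We follow the one-variable-at-a-time induction of Gurvits (2008), but we include a covariance term in the quantity being minimized.

Let $f$ be a stable polynomial with nonnegative coefficients $f_m$, not necessarily normalized. Let $\Sigma(\theta)$ be the Hessian of $\log f(e^\theta)$, which is the covariance matrix of the tilt by $\theta$. For $m\in\mathbb Z^d$ and positive definite $G$, define
$$\Psi(\theta)=\log f(e^\theta)-\theta\cdot m-\tfrac12\operatorname{tr}G\Sigma(\theta).$$

**Lemma 4.1** *There is an absolute constant $C_2$ such that, for all such $f$, $m$ and $G$,*
$$\log f_m\ge\inf_\theta\Psi(\theta)+\frac12\log\det\frac G{2\pi}+\frac d2-C_2\operatorname{tr}G.$$

**Proof:** We use induction on $d$, the case $d=0$ being trivial. Relabel the coordinates so that $G_{dd}$ is the largest diagonal entry of $G$. If $m_d$ lies outside the range of exponents of $x_d$, then $\inf\Psi=-\infty$ and there is nothing to prove. Otherwise the coefficient $g$ of $x_d^{m_d}$ is nonzero, because a Bernoulli sum is supported on an interval of integers. It is therefore stable.

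Let $G'$ be the leading $(d-1)\times(d-1)$ block of $G$, and let $\Psi_g$ be the function associated with $g$, $(m_1,\dots,m_{d-1})$ and $G'$. Put
$$\gamma=\frac{\det G}{\det G'}=\min\{h^TGh:h_d=1\}\le G_{dd}.$$
It suffices to show that, for every $\theta'\in\mathbb R^{d-1}$,
$$\Psi_g(\theta')\ge\inf\Psi+\frac12\log\frac\gamma{2\pi}+\frac12-C_2G_{dd}.\tag{16}$$

If $m_d$ is the smallest or the largest exponent of $x_d$, then $\Psi(\theta',\theta_d)\to\Psi_g(\theta')$ as $\theta_d\to-\infty$ or $+\infty$, respectively. In this case (16) follows from $1+\log t\le t$.

Otherwise, choose $\theta_d$ so that $X_d$ has mean $m_d$ under the tilt by $\theta=(\theta',\theta_d)$, and let $\sigma^2$ be its variance. With $h=\Sigma(\theta)e_d/\sigma^2$, the matrix $\Sigma(\theta)-\sigma^2hh^T$ is the Schur complement of $\Sigma(\theta)$, padded with zeros. The covariance matrix $\Sigma_g(\theta')$ is the conditional covariance given $X_d=m_d$. Thus (12) gives
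$$\operatorname{tr}G'\Sigma_g(\theta')\le\operatorname{tr}G\Sigma(\theta)-\sigma^2h^TGh+C\sum_{k<d}\rho_kG_{kk}\le\operatorname{tr}G\Sigma(\theta)-\sigma^2\gamma+CG_{dd}.$$
Combining this with (11), we obtain
$$\Psi_g(\theta')\ge\Psi(\theta)-\tfrac12\log(2\pi(\sigma^2+C))+\tfrac12\sigma^2\gamma-CG_{dd}.$$
Now (16) follows from $\log(\sigma^2+C)\le\gamma(\sigma^2+C)-1-\log\gamma$. ■

The infimum in Lemma 4.1 ranges over all tilts, including distant ones with very different covariances. The next lemma shows that it is nevertheless close to the value at the tilt with mean $m$.

**Lemma 4.2** *Suppose $f$ is the generating polynomial of a real stable $X$ with mean $m$ and covariance matrix $\Sigma$. If $r\triangleq\max_jG_{jj}\le1/100$, then*
$$\inf_\theta\Psi(\theta)\ge-\tfrac12\operatorname{tr}G\Sigma-8\operatorname{tr}G\Sigma G.$$

**Proof:** Regard the mean $\mu$, the form $V$, and the quantities $T$ and $Q$ of (14) as functions of the tilt. By Jensen's inequality, $\psi(\theta)\ge\theta\cdot m$, so $\Psi\ge-T/2$.

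Given $\theta$, we may replace it by a minimizer of $\Psi$ on the segment from $0$ to $\theta$. At that point the derivative of $\Psi$ in the direction $\theta$ is nonpositive. That is,
$$2J\le D_\theta T(\theta),\qquad J\triangleq\theta\cdot(\mu(\theta)-\mu(0))=\int_0^1V_{s\theta}(\theta)\,ds.\tag{17}$$
By (14), it suffices to deduce that $T(\theta)\le T(0)+8Q(0)$.

We first cut $\theta$ into bounded pieces. For $a\in\mathbb R$ and $0\le j\le d$, let
$$u^a_j=\min(1,\max(0,\theta_j-a)).$$
Then $\theta_j-\theta_k=\int(u^a_j-u^a_k)\,da$. Hence $\Lambda(\theta)=\int\Lambda(u^a)\,da$ for every linear functional $\Lambda$ that vanishes on constant vectors. Put $W=\int V_\theta(u^a)\,da$.

Call a pair $\{j,k\}$ *long* if $|\theta_j-\theta_k|>1$. For a long pair, $\int(u^a_j-u^a_k)^2da=|\theta_j-\theta_k|-1/3$. Therefore, with the weights evaluated at $\theta$,
$$\sum_{\text{long}}c_{jk}|\theta_j-\theta_k|\le\tfrac32W.\tag{18}$$

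Next we bound $W$ by $J$. Both $u^a_j$ and $\theta_j-u^a_j$ are nondecreasing functions of $\theta_j$. Since the weights are nonnegative under every tilt, $u^a\cdot\mu$ is nondecreasing along the segment from $0$ to $\theta-u^a$. Along the segment from $\theta-u^a$ to $\theta$, it increases by at least $e^{-2}V_\theta(u^a)$, by the first bound in (7). Integrating over $a$ gives
$$W\le e^2J.\tag{19}$$

We now estimate $D_\theta T=\int\sum_{j<k}R_{jk}D_{u^a}c_{jk}\,da$ at the tilt $\theta$. Fix $a$, and let
$$U=\{j:\theta_j\le a-1\},\qquad U'=\{j:\theta_j\ge a+2\}.$$
Write $G=\sum_iw_iw_i^T$, and let $g$ be the vector of diagonal entries of $G$. The pairs inside $U$ contribute
$$\sum_lu^a_l\Big(\sum_i\kappa(e_l,w_i\mathbf 1_U,w_i\mathbf 1_U)-\kappa(e_l,g\mathbf 1_U,\mathbf 1_U)\Big).$$
If $u^a_l\ne0$, then $l\notin U$, and by (6) the expression in parentheses is at most $2r\sum_{j\in U}c_{lj}$ in absolute value. Each pair $\{l,j\}$ occurring here is long and has $u^a_j=0$. The same argument applies to $U'$, with $u^a-\mathbf 1$ in place of $u^a$. Together, the pairs inside $U$ or $U'$ contribute at most $4r\sum_{\text{long}}c_{jk}|u^a_j-u^a_k|$. By (18), this integrates to at most $6rW$.

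A given pair lies inside neither $U$ nor $U'$ for a set of $a$ of length $3+|\theta_j-\theta_k|$. For these remaining pairs, use the second bound in (7) and then the Cauchy–Schwarz inequality in $a$. Since $R_{jk}\le4r$, their total contribution is at most
$$\Big(W\sum_{j<k}c_{jk}R_{jk}^2(3+|\theta_j-\theta_k|)\Big)^{1/2}\le\big(W(4Q(\theta)+24r^2W)\big)^{1/2}.$$
Hence $|D_\theta T|\le2\sqrt{Q(\theta)W}+11rW$. Since $11e^2r<1$, (17) and (19) now give
$$\sqrt J\le6\sqrt{Q(\theta)}.$$

Finally, apply the second bound in (7) along the segment from $0$ to $\theta$, with the arrays $R_{jk}^2$ and $R_{jk}$. This gives
$$\Big|\frac d{ds}Q(s\theta)\Big|\le4r\sqrt{Q(s\theta)V_{s\theta}(\theta)},\qquad\Big|\frac d{ds}T(s\theta)\Big|\le\sqrt{Q(s\theta)V_{s\theta}(\theta)}.$$
The first inequality implies $\sqrt{Q(s\theta)}\le\sqrt{Q(0)}+2r\sqrt J$ for $0\le s\le1$. Thus $\sqrt J\le7\sqrt{Q(0)}$ and $\sqrt{Q(s\theta)}\le1.14\sqrt{Q(0)}$. The second inequality then gives $T(\theta)-T(0)\le8Q(0)$. ■

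**Theorem 4.3** *If $X$ is real stable with integer mean $m$ and covariance matrix $\Sigma$, then*
$$P\{X=m\}\ge\det(CI+2\pi\Sigma)^{-1/2}.$$

**Proof:** Take $G=(\Sigma+100I)^{-1}$ in Lemmas 4.1 and 4.2. Since $\operatorname{tr}G\Sigma\le d$ and $\operatorname{tr}G\Sigma G\le\operatorname{tr}G$,
$$\log P\{X=m\}\ge-\sum_\lambda\Big(\frac12\log(2\pi(\lambda+100))+\frac{C_2+8}{\lambda+100}\Big),$$
where $\lambda$ runs over the eigenvalues of $\Sigma$. For a large enough absolute constant $C$, each term is at most $\frac12\log(C+2\pi\lambda)$. ■

**Proof of Theorem 1.1:** Apply Theorems 3.3 and 4.3 to $X^*$, and use (2). The two determinants satisfy
$$\log\det(CI+2\pi\Sigma)-\log\det(I+2\pi\Sigma)\le C\operatorname{tr}(I+\Sigma)^{-1}\le C\varepsilon(\Sigma),$$
because $v^T(I+\Sigma)v\ge1+s_j^2$ whenever $v_j=1$. This proves (3). For (4), note that $0\le\log\det(I+2\pi\Sigma)-\log\det(2\pi\Sigma)\le\operatorname{tr}\Sigma^{-1}$. ■

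## 5 Sharpness and Two Consequences

No correction factor that depends only on $\Sigma$ can improve the order of the error in general. To see this, let the $d$ coordinates be independent, either all $\mathrm{Bin}(8k,1/2)$ or all $\mathrm{Bin}(9k,1/3)$, and let $m$ be the mean. In both cases $\mathrm{Ch}(m)=1$ and $\Sigma=\sigma^2I$, with $\sigma^2=2k$. By Stirling's formula, each coordinate contributes
$$-\frac12\log(2\pi\sigma^2)-\frac{1-p(1-p)}{12\sigma^2}+O(\sigma^{-6})$$
to $\log P\{X=m\}$, where $p=1/2$ or $1/3$. As $k\to\infty$, the two logarithms therefore differ by $(1/432+o(1))\operatorname{tr}\Sigma^{-1}$, uniformly in $d$. For a fixed large $k$, the difference is of order $d$.

The same determinant corrects the Chernoff bound for tail probabilities.

**Corollary 5.1** *In Theorem 1.1, suppose $X^*$ is the tilt of $X$ by a vector $\theta$ with $\theta_j\ge\delta>0$ for all $j$. Then*
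$$C^{-d}\le\frac{P\{X_j\ge m_j\text{ for all }j\}}{\mathrm{Ch}(m)\det(I+2\pi\Sigma)^{-1/2}}\le\Big(\frac C{1-e^{-\delta}}\Big)^d.$$

**Proof:** The lower bound follows from (3). For the upper bound, sum the identity $P\{X=x\}=\mathrm{Ch}(m)e^{-\theta\cdot(x-m)}P\{X^*=x\}$ over $x\ge m$, and apply Theorem 3.3 to $X^*$. ■

Theorem 1.1 also gives counting formulas. An orientation of a graph is *Eulerian* if the in-degree of each vertex equals its out-degree.

**Corollary 5.2** *Consider a connected graph with $N$ vertices, $n$ edges and all degrees even. Let $\tau$ be its number of spanning trees, and let $\lambda_2,\dots,\lambda_N$ be its nonzero Laplacian eigenvalues. Then its number of Eulerian orientations is*
$$2^n\Big(\frac2\pi\Big)^{(N-1)/2}\tau^{-1/2}\exp\Big(O\Big(\sum_{i=2}^N\frac1{\lambda_i}\Big)\Big).$$

**Proof:** Let each edge choose its head uniformly and independently. Let $X$ list the in-degrees of all vertices other than a root. The orientation is Eulerian exactly when $X$ equals its mean $m$, and $\mathrm{Ch}(m)=1$. The matrix $4\Sigma$ is the Laplacian with the root deleted, so $\det\Sigma=4^{1-N}\tau$ by the matrix-tree theorem.

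The trace of $(4\Sigma)^{-1}$ is the sum of the effective resistances to the root. Its average over the choice of root is $2\sum_{i\ge2}1/\lambda_i$. Choose a root for which it is at most this average, and apply (4). ■

For complete graphs, the error in Corollary 5.2 is a bounded factor, whose limit is known to be $e^{-1/2}$ (McKay, 1990). Finer expansions are available for graphs with large degrees and strong expansion (Isaev, McKay and Zhang, 2025). The corollary needs neither condition.

## References

J.-B. Baillon, R. Cominetti and J. Vaisman. A sharp uniform bound for the distribution of sums of Bernoulli trials. *Combinatorics, Probability and Computing*, 25:352–361, 2016.

A. Barvinok and J. A. Hartigan. Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. *Advances in Applied Mathematics*, 45:252–289, 2010.

J. Borcea, P. Brändén and T. M. Liggett. Negative dependence and the geometry of polynomials. *Journal of the American Mathematical Society*, 22:521–567, 2009.

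P. Brändén, J. Leake and I. Pak. Lower bounds for contingency tables via Lorentzian polynomials. *Israel Journal of Mathematics*, 253:43–90, 2023.

H. E. Daniels. Saddlepoint approximations in statistics. *Annals of Mathematical Statistics*, 25:631–650, 1954.

J. N. Darroch. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 35:1317–1321, 1964.

S. Ghosh, T. M. Liggett and R. Pemantle. Multivariate CLT follows from strong Rayleigh property. In *Proceedings of ANALCO*, 2017. arXiv:1607.03036.

L. Gurvits. Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. *Electronic Journal of Combinatorics*, 15:R66, 2008.

L. Gurvits. On multivariate Newton-like inequalities. In *Advances in Combinatorial Mathematics*, pages 61–78. Springer, 2009.

J. Hájek. Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Annals of Mathematical Statistics*, 35:1491–1523, 1964.

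J. W. Helton and V. Vinnikov. Linear matrix inequality representation of sets. *Communications on Pure and Applied Mathematics*, 60:654–674, 2007.

M. Isaev, B. D. McKay and R.-R. Zhang. Cumulant expansion for counting Eulerian orientations. *Journal of Combinatorial Theory, Series B*, 172, 2025.

R. Kyng and S. Sachdeva. Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. In *Proceedings of FOCS*, 2016.

A. S. Lewis, P. A. Parrilo and M. V. Ramana. The Lax conjecture is true. *Proceedings of the American Mathematical Society*, 133:2495–2499, 2005.

B. D. McKay. The asymptotic numbers of regular tournaments, Eulerian digraphs and Eulerian oriented graphs. *Combinatorica*, 10:367–377, 1990.

M. Michelen and J. Sahasrabudhe. Central limit theorems and the geometry of polynomials. arXiv:1908.09020, 2019.

Y. Tang and N. Reid. Laplace and saddlepoint approximations in high dimensions. Preprint, 2021.

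Y. Xia. Two refinements of the Chernoff bound for the sum of nonidentical Bernoulli random variables. *Statistics and Probability Letters*, 78:1557–1559, 2008.
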